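# Learning Gaussian Mixtures on the Line Using Wasserstein Gradient Descent Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein gradient descent fits a Gaussian mixture by moving the means of $m$ equally weighted components. It can get trapped even with three components on the line and infinitely many samples, and the usual remedy is to learn the weights as well. We prove that on the line, overparameterization alone suffices. For any compactly supported mixing distribution, with high probability, every local maximum of the likelihood of $N$ samples is within Kullback–Leibler divergence $(N^{-1}+m^{-2})^{1-o(1)}$ of the truth. Both exponents are optimal, and no separation is assumed. Gradient descent and fixed-weight EM converge to a fit of this quality from every initialization with distinct means, and also when the means are initialized by resampling the data. The proof makes a counting principle quantitative: the ratio of any Gaussian mixture to one with $k$ components has at most $k-1$ local maxima.

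## 1 Introduction

The plainest likelihood method for Gaussian mixtures gives all components the same weight and runs gradient descent on the means. It is also the method whose failure is best documented. This paper shows that in one dimension the failure disappears once there are enough components, and that the method then attains a nearly optimal statistical rate.

Let $X_1,\dots,X_N$ be i.i.d. with density $p=\rho^\star*\phi$, where $\phi$ is the standard Gaussian density on $\mathbb R$ and $\rho^\star$ is an arbitrary probability measure on $[-R,R]$. Write $\nu$ for their empirical distribution. We allow $N=\infty$, in which case $\nu(\mathrm dy)=p(y)\,\mathrm dy$. For $\mu\in\mathbb R^m$, the fitted mixing distribution and its negative log-likelihood are
$$
\rho_\mu=\frac1m\sum_{j=1}^m\delta_{\mu_j},\qquad \ell_{N,m}(\mu)=-\int\log(\rho_\mu*\phi)\,\mathrm d\nu .
$$
Srebro (2007) asked whether the population likelihood of a correctly specified, equally weighted mixture can have spurious local maxima. Jin et al. (2016) showed that it can, already for three components on the line. Chen et al. (2024) described these local maxima for separated mixtures.

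Yan, Wang and Rigollet (2024) interpret gradient descent on $\ell_{N,m}$ as Wasserstein gradient descent, and add Fisher–Rao steps that update the weights. They prove that if the combined iteration converges from a fully supported initialization, then its limit is the nonparametric maximum likelihood estimator (NPMLE). They leave transport alone open. Their partial result concerns $N=m=\infty$ and a point mass $\rho^\star$, and they identify a wrong allocation of mass between clusters as the obstacle. Wang et al. (2026) have since removed the convergence hypothesis for the combined iteration. They also give planar data sets on which resampled particles, or pure transport from a smooth density, miss the NPMLE.

The global guarantees we know for overparameterized fits of several true components rely on learning the weights. This is so for two components (Xu et al., 2018) and for well-separated mixtures (Zhou et al., 2025). The closest result is by Balanov and Bendory (2026): on the line, with free weights, the population likelihood has no spurious local maxima and population EM converges globally. With fixed weights, Xu et al. (2024) prove global convergence when the truth is a single Gaussian.

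We keep the weights fixed and allow any $\rho^\star$ on $[-R,R]$. Theorem 1 shows that every local minimizer of $\ell_{N,m}$ satisfies
$$
\mathsf{KL}(p\,\|\,\rho_\mu*\phi)\le\big(N^{-1}+m^{-2}\big)^{1-o(1)} .
$$
Up to the $o(1)$, no better guarantee holds for the global minimizer. Theorem 2 gives the same bound for the Wasserstein algorithm of Yan, Wang and Rigollet as it is implemented, with finitely many samples and particles, discrete time, and initialization at the data. With $m\ge\sqrt N$ particles it therefore matches the Hellinger rate of the NPMLE (Zhang, 2009) up to a factor $N^{o(1)}$, although it need not find the NPMLE.

The argument uses total positivity (Karlin, 1968), a classical tool for mixtures (Lindsay and Roeder, 1993). With free weights, the first variation of the loss takes the same value at all atoms of a stationary point, so one can count crossings of that level. With fixed weights these values differ. We count turning points instead, and then make the count stable under sampling noise.

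## 2 Local minima of the equally weighted likelihood

For a mixing distribution $\rho$, the negative of the first variation of the loss is
$$
D_\rho(x)=\int\frac{\phi(y-x)}{(\rho*\phi)(y)}\,\nu(\mathrm dy).
$$
With $D=D_{\rho_\mu}$, we have $\partial_j\ell_{N,m}(\mu)=-D'(\mu_j)/m$. Call an atom $x$ of $\rho_\mu$ *repelling* if $D''(x)>0$. Throughout, the effective sample size is
$$
n=\min\{N,m^2\}.
$$

**Definition 1.** A configuration $\mu\in\mathbb R^m$ is *stable* if $D'(\mu_j)=0$ for all $j$, and every repelling atom of $\rho_\mu$ has mass at most $n^{-1/2}\log n$.

If $\mu_i=\mu_j=x$ with $i\ne j$, the second derivative of $\ell_{N,m}$ along $e_i-e_j$ is $-2D''(x)/m$. This is the splitting direction of Fukumizu et al. (2003). So at a critical point with positive semidefinite Hessian, each repelling atom consists of a single particle. In particular, for $n\ge3$ **every local minimizer is stable**.

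Our main result says that stable configurations are accurate. Its proof is in Appendix C.

**Theorem 1 (Stable configurations are nearly optimal).** *Fix $R\ge1$ and $\alpha\in(0,1)$. There are $C=C(R)$ and $n_0=n_0(R,\alpha)$ such that the following holds for every $\rho^\star$ on $[-R,R]$ and every $N\le\infty$, with probability at least $1-Ce^{-\sqrt{\log N}}$. For every $m$ with $n\ge n_0$ and every stable $\mu\in\mathbb R^m$,*
$$
\mathsf{KL}(p\,\|\,\rho_\mu*\phi)\le\chi^2(p\,\|\,\rho_\mu*\phi)\le n^{-1+\alpha}.
$$

**Remark 1 (Both exponents are optimal).** An error of order $1/N$ is unavoidable even for one Gaussian with unknown mean. For the dependence on $m$, take $\rho^\star=\frac12(\delta_{-1}+\delta_1)$ and $m$ odd. Each number $\sin(\pi\mu_j/2)$ is within $(1+\cos\pi\mu_j)/2$ of $\pm1$, and an odd number of signs cannot cancel. Hence
$$
\frac1m\le\Big|\int\sin(\pi x/2)\,\mathrm d\rho_\mu\Big|+\frac12\int(1+\cos\pi x)\,\mathrm d\rho_\mu .
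$$
Both integrals vanish for $\rho^\star$, and both integrands are convolutions of bounded functions with $\phi$. The right side is thus $O(\|p-\rho_\mu*\phi\|_1)$. By Pinsker's inequality, $\mathsf{KL}(p\,\|\,\rho_\mu*\phi)\ge c/m^2$ for every $\mu$.

The population statement extends to collinear mixtures in any dimension, and so to all two-component mixtures. The proof is at the end of Appendix C.

**Corollary 1.** *Let $\rho^\star$ be supported on a segment of length $2R$ in $\mathbb R^d$, and let $\phi$ be the density of $\mathcal N(0,I_d)$. If $m^2\ge n_0(R,\alpha)$, every local minimizer of $\ell_{\infty,m}$ over $(\mathbb R^d)^m$ satisfies $\mathsf{KL}(p\,\|\,\rho_\mu*\phi)\le m^{-2+2\alpha}$.*

**Notation.** We write $\chi^2(p\|f)=\int(p-f)^2/f$ and $\|g\|_\phi^2=\int g^2\phi$. For an entire function $H$, let $\|H\|_r=\max_{|z|\le r}|H(z)|$. Constants $C$ depend only on $R$ and may change between lines. Given $\rho$, we set
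$$
f=\rho*\phi,\qquad \bar\rho(\mathrm d\theta)=e^{-\theta^2/2}\rho(\mathrm d\theta),\qquad F(y)=\frac{f(y)}{\phi(y)}=\int e^{\theta y}\,\bar\rho(\mathrm d\theta).
$$
Note that $|F(z)|\le e^{|z|^2/2}$. The symbols $\mathbb P_y$ and $\mathbb E_y$ refer to the posterior law $\phi(y-\theta)\rho(\mathrm d\theta)/f(y)$ of $\theta$.

## 3 Wasserstein gradient descent

### 3.1 The particle algorithm

We restate the Wasserstein algorithm of Yan, Wang and Rigollet (2024) in our notation.

> **Algorithm 1 (Wasserstein gradient descent).**
>
> **Input:** data $X_1,\dots,X_N$, particle count $m$, step size $\eta$.
>
> **Initialization:** sample $\mu^0_1,\dots,\mu^0_m$ from the data with replacement.
>
> **Updates:** with $D_t=D_{\rho_{\mu^t}}$, set $\mu_j^{t+1}=\mu_j^t+\eta D_t'(\mu_j^t)$ for all $j$.

Its continuous-time version is the flow $\dot\mu_j=D_t'(\mu_j)$. The EM algorithm with fixed equal weights is $\mu_j^{t+1}=\mu_j^t+D_t'(\mu_j^t)/D_t(\mu_j^t)$. The next theorem, proved in Appendix D, covers all three.

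**Theorem 2 (Global convergence).** *Let $N<\infty$ and $\log n\ge4$, and suppose the observations are distinct, as they are almost surely. Let $\mu^0$ be any initialization such that no atom of $\rho_{\mu^0}$ has mass above $n^{-1/2}\log n$. Let $J$ be the smallest interval containing the data and the initial particles.*

1. *Gradient descent with $0<\eta\le\frac12e^{-|J|^2}$, the gradient flow, and fixed-weight EM each converge to a stable configuration.*
2. *The condition on $\mu^0$ holds whenever the initial particles are distinct. It holds for the initialization of Algorithm 1 with probability at least $1-1/n$.*

*Consequently, if $m\ge\sqrt N$ and $N\ge n_0(R,\alpha)$, the limit $\mu^\infty$ of Algorithm 1 satisfies*
$$
\mathsf{KL}(p\,\|\,\rho_{\mu^\infty}*\phi)\le N^{-1+\alpha}
$$
*with probability at least $1-Ce^{-\sqrt{\log N}}$.*

The initialization may allocate the particles among the clusters in arbitrary proportions. For fixed $R$ and large $n$, transport corrects the mismatch.

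### 3.2 The infinite-particle limit

For $N=m=\infty$ we obtain a population counterpart, for transport alone, of the conditional theorems of Chizat and Bach (2018) and Yan, Wang and Rigollet (2024). Full support is not required. The proof is in Appendix D.

**Theorem 3 (The only possible limit is the truth).** *Let $N=\infty$ and let $\rho_0$ have no atoms. Suppose that $\rho_t=(Z_t)_\#\rho_0$, where $Z_0(x)=x$ and $\partial_tZ_t=D'_{\rho_t}(Z_t)$ for all $t\ge0$. If $\rho_t$ converges weakly to a probability measure as $t\to\infty$, then the limit is $\rho^\star$.*

### 3.3 Key ideas

Suppose that $N=\infty$ and that $\rho\neq\rho^\star$ is stationary with $k$ atoms. We show that $u=p/f$ has at most $k-1$ local maxima. Since $D_\rho=\phi*u$, there are too few peaks to hold all the atoms, and one atom must be repelling.

To quantify this, we build a test function $E$ from the non-repelling atoms that has the same sign as $u'$ everywhere. Integration by parts bounds $\int|Eu'|\phi$ by the sampling noise and the influence of the atoms we discard. Analyticity and positivity then show that $u$ is almost constant.

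Atoms at distance of order $\sqrt{\log n}$ need separate care, because using them in $E$ could cost a power of $n$. We control them through their own stationarity equations and absorb their contribution.

## 4 Discussion

On the line, a sufficiently overparameterized equally weighted likelihood has only statistically accurate local maxima, and the standard local methods reach a fit of the same quality. Weight updates may speed up the algorithm, but they are not needed for the accuracy of its limit.

Several questions remain. We give no bound on the number of iterations, and the dependence of $n_0$ on $R$ is not explicit. It would be natural to replace $n^\alpha$ by a power of $\log n$, and to allow unbounded mixing distributions. Theorem 3 assumes convergence, whereas Theorem 2 does not. Finally, the counting argument uses the order of the real line, and we make no claim in higher dimension beyond Corollary 1.

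## Appendix A. Preliminaries

The randomness of the data enters only through the following lemma.

**Lemma 1 (Regularity of the sample).** *Let $Y=\sqrt{2\log N}+R+1$ and $C_0=2R+4$. There is $C_1=C_1(R)$ such that the following hold with probability at least $1-Ce^{-\sqrt{\log N}}$.*

1. *$\nu$ is supported on $[-Y,Y]$.*
2. *The integral $\int_{|y-x|\le C_0}\mathrm d\nu/\phi$ is at most $e^{C(1+|x|)}$ for all $x$, and at least $e^{-C(1+|x|)}$ for $|x|\le Y$.*
3. *For every $C^1$ function $g$ such that $g$ and $g'$ grow at most exponentially,*
$$
\Big|\int g\,\mathrm d\nu-\int gp\Big|\le N^{-1/2}e^{C_1\sqrt{\log N}}\,\|g'\|_\phi .
$$

*For $N=\infty$ these hold with $Y=\infty$ and with zero on the right of the last display.*

*Proof.* We have $|\log(p/\phi)(y)|\le R|y|+R^2$, which settles $N=\infty$. Otherwise we may assume that $N$ is large. Part 1 is a union bound.

For part 2, let $I=[j,j+1]$ with $j\in\mathbb Z$, write $p(I)=\int_Ip$, and set $Y_1=Y-2R-2$. If $I\subset[-Y_1,Y_1]$, then $Np(I)\ge N\phi(Y_1+R)\ge C^{-1}e^{\sqrt{2\log N}}$. Chebyshev's inequality gives $\frac12\le\nu(I)/p(I)\le\frac32$ for all such $I$, with the required probability. For the other intervals, Markov's inequality gives $\nu(I)\le e^{|j|}p(I)$, with total failure probability at most $Ce^{-Y_1}$. Part 2 follows because $[x-C_0,x+C_0]$ contains an interval of the first kind whenever $|x|\le Y$.

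For part 3, let $\Delta$ be the difference of the distribution functions of $\nu$ and $p$. By integration by parts and Cauchy–Schwarz, it suffices to bound $\int\Delta^2/\phi$. The smaller tail of $p$ at $y$ is at most $T(y)=e^{-y^2/2+R|y|}$. Hence
$$
\mathbb E\int_{|y|\le Y}\Delta^2/\phi\le CYe^{RY}/N .
$$
On the event of part 1, $\int_{|y|>Y}\Delta^2/\phi\le\int_{|y|>Y}T^2/\phi\le e^{C\sqrt{\log N}}/N$. Markov's inequality finishes the proof. ∎

Next we show that a stationary atom far from the origin cannot have much mass near it.

**Lemma 2.** *Assume the conclusions of Lemma 1. Let $\rho$ be supported on $[-M,M]$ with $M\ge1$, and let $x$ be an atom with $D_\rho'(x)=0$. Then $\log F(x)\le CM^{3/2}$.*

*Proof.* The equation $D'_\rho(x)=0$ expresses $x$ as a weighted mean of the data, so $|x|\le Y$. By symmetry assume $x\ge0$. The function $\Lambda=\log F$ is convex, with $\Lambda(0)\le0$ and $|\Lambda'|\le M$.

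Put $h=A\sqrt M$ with $A\ge C_0+1$, and suppose that $\Lambda(x)>2Mh$. Then $2h<x\le M$ and $\Lambda(x-h)>Mh$. Convexity gives $\Lambda'(x-h)>h$, and so $\Lambda(y)\ge\Lambda(x-h)+h^2$ for $y\ge x$. Now write
$$
D_\rho'(x)=\int(y-x)\phi(y-x)e^{-\Lambda(y)}\,\frac{\nu(\mathrm dy)}{\phi(y)} .
$$
By part 2 of Lemma 1, the positive part of this integral is at most $\exp(-\Lambda(x-h)-h^2+CM)$. The interval $|y-(x-h)|\le C_0$ contributes at least $\exp(-\Lambda(x-h)-h^2/2-CM)$ to the negative part. Here $C$ does not depend on $A$. Taking $A^2>4C$ gives $D'_\rho(x)<0$, a contradiction. ∎

## Appendix B. Turning points of the likelihood ratio

A *pattern* is a finite alternating word in the signs $+$ and $-$. A function or sequence *contains* a pattern if it takes these strict signs at increasing arguments.

The next lemma is a form of variation diminishing. Its proof is the corner-cutting argument of geometric design (see Goodman, 1996). A closely related bound on the zeros of the Wronskian of two functions is due to Saldanha et al. (2021).

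**Lemma 3.** *Let $\theta_0<\dots<\theta_s$, $a_i>0$ and $b_i\in\mathbb R$, and put*
$$
v(y)=\frac{\sum_ia_ib_ie^{\theta_iy}}{\sum_ia_ie^{\theta_iy}} .
$$
*Every pattern contained in $v'$ is contained in the increments $(b_i-b_{i-1})_{1\le i\le s}$.*

*Proof.* A pattern contained in $v'$ persists under small changes of the parameters. We may therefore take the $\theta_i$ rational and then, after shifting them and rescaling $y$, integers starting at $0$. Insert each missing integer with a tiny weight $a_i$ and with the value $b_i$ of its left neighbor. This adds no pattern to the increments. So we may assume that $\theta_i=i$.

Put $z=e^y$ and multiply numerator and denominator by $1+z$. The result has the same form, with weights $a_{i-1}+a_i$ and values
$$
b_i^{(1)}=\frac{a_{i-1}b_{i-1}+a_ib_i}{a_{i-1}+a_i},\qquad 0\le i\le s+1,
$$
where $a_{-1}=a_{s+1}=0$. These are values of the piecewise linear interpolant of $b$ at increasing points. Hence each pattern in the increments of $b^{(1)}$ is a pattern in the increments of $b$.

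After $l$ such multiplications,
$$
b_i^{(l)}=\frac{\sum_j\binom l{i-j}a_jb_j}{\sum_j\binom l{i-j}a_j}.
$$
If $l\to\infty$ and $i/l\to z/(1+z)$, then $\binom l{i-j}/\binom li\to z^j$, so $b_i^{(l)}\to v(\log z)$. A pattern in $v'$ gives strict rises and falls of $v$ over successive disjoint intervals. It therefore appears in the increments of $b^{(l)}$ for large $l$, and hence in those of $b$. ∎

We now construct the test functions.

**Lemma 4.** *Let $\sigma$ and $\pi$ be nonzero finite positive measures, with $\sigma$ supported on $[-R,R]$. Put $u=(\sigma*\phi)/(\pi*\phi)$.*

1. *Suppose that both measures are finitely supported and that $\sigma$ has at most $k_0$ atoms. For any distinct $x_1,\dots,x_{2k_0}$, there is a nonzero $E(y)=\sum_jA_je^{x_jy}$ with $Eu'\ge0$ on $\mathbb R$.*
2. *Suppose that the restriction of $\pi$ to $[-R,R]$ is finitely supported. Let $k$ be its number of atoms, plus one if $\pi$ charges $(R,\infty)$, plus one if $\pi$ charges $(-\infty,-R)$. For any $x_1<\dots<x_k$, there is a nonzero*
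$$
E(y)=\sum_{j=1}^k(A_j+B_jy)e^{x_jy},\qquad B_1,\dots,B_k\ge0,
$$
*with $Eu'\ge0$ on $\mathbb R$.*

*Proof.* For finitely supported measures, apply Lemma 3 to $v=u/(1+u)$, whose derivative has the sign of $u'$. The $\theta_i$ are the atoms of $\sigma+\pi$, and
$$
b_i=\frac{\sigma(\{\theta_i\})}{(\sigma+\pi)(\{\theta_i\})}\in[0,1].
$$
We also use a standard consequence of Rolle's theorem. A nonzero sum $\sum_jQ_j(y)e^{x_jy}$ with $\deg Q_j<d_j$ has at most $\sum_jd_j-1$ real zeros, counted with multiplicity.

*Part 1.* At most $k_0$ of the $b_i$ are nonzero, so at most $2k_0$ increments are nonzero. Thus $u'$ changes sign at $s\le2k_0-1$ points. Some nonzero combination of $s+1$ of the exponentials vanishes at these points. These zeros are simple and there are no others, so this combination or its negative works.

*Part 2.* First suppose that both measures are finitely supported. All $b_i$ with $\theta_i>R$ vanish and can be merged into one entry, and likewise on the left. Exactly $k$ entries then differ from $1$. Inserting further entries equal to $1$ destroys no pattern of the increments, and produces the sign word $(-+)^k$. So every pattern in $u'$ is a subsequence of $(-+)^k$. This extends to general $\sigma$ and $\pi$ by weak approximation with the same $k$, since $u'$ then converges pointwise.

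Consequently there are $-\infty=y_0\le y_1\le\dots\le y_{2k}=\infty$ such that $(-1)^iu'\ge0$ on $(y_{i-1},y_i)$.

Suppose for now that $y_1,\dots,y_{2k-1}$ are finite and distinct. Choose a nonzero $E$ of the stated form, with no sign condition yet, that vanishes at these points. They are simple zeros, there are no others, and no $B_j$ is zero. Normalize so that $B_k>0$. Then $(-1)^iE>0$ on $(y_{i-1},y_i)$.

For $j<k$, apply the operator $(\partial-x_j)(\partial-x_k)\prod_{l\ne j,k}(\partial-x_l)^2$ to $E$. It has order $2k-2$, so by Rolle's theorem the result has a real zero. The result is
$$
(x_k-x_j)\big(c_kB_ke^{x_ky}-c_jB_je^{x_jy}\big)\qquad\text{with }c_j,c_k>0 .
$$
Hence $B_j>0$.

For general $y_i$, approximate them by finite distinct points, normalize the coefficient vectors, and take a subsequential limit. ∎

Finally, with $D=D_\rho$, we have $e^{x^2/2}D'(x)=-\int\partial_y\big(e^{xy}\phi(y)\big)\,\mathrm d\nu/f$. Combine this identity with its derivative in $x$. If $D'(x_j)=0$ for all $j$, we obtain
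$$
\int(E\phi)'\,\frac{\mathrm d\nu}f=-\sum_jB_je^{x_j^2/2}D''(x_j)\qquad\text{for }E(y)=\sum_j(A_j+B_jy)e^{x_jy}.\tag{B.1}
$$

## Appendix C. Accuracy of stable configurations (Proof of Theorem 1 and Corollary 1)

### C.1 Proof of Theorem 1

The inequality $\mathsf{KL}\le\chi^2$ is standard. We prove the second inequality on the event of Lemma 1.

If no $n_0$ works, there is a sequence of instances with $n\to\infty$ in which the conclusions of Lemma 1 hold, $\rho=\rho_\mu$ is stable, and $\chi^2(p\|f)>n^{-1+\alpha}$. Along this sequence set
$$
\delta=2n^{-1/2}e^{C_1\sqrt{\log n}},\qquad L=\log(1/\delta)=\big(\tfrac12-o(1)\big)\log n .
$$
**We write $A\lesssim B$ if $A\le e^{o(L)}B$**, uniformly in any free variable. All statements are for large $n$. Repelling atoms have mass at most $\delta$.

#### Step 1: a priori bounds and choice of scales

Let $M=\max\{1,\max_j|\mu_j|\}$. We claim that
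$$
M\le(2+o(1))\sqrt L,\qquad F(0)\ge e^{-O(L^{3/4})}.\tag{C.1}
$$
If $n=N$, the first bound follows from $M\le Y$. If $n=m^2$, apply Lemma 2 to an outermost atom. Its mass is at least $1/m$, so $M^2/2\le\log m+CM^{3/2}$, which again gives the first bound.

For the second bound, some unit interval has mass at least $1/(3M)$. By Lemma 2, an atom $x$ in that interval satisfies $x^2\le CM^{3/2}$. The interval then contributes at least $e^{-CM^{3/2}}$ to $F(0)$.

Next we replace the truth by a mixture with few atoms, as in Ghosal and van der Vaart (2001) and Wu and Yang (2020). Put $k_0=\lceil L/\sqrt{\log L}\rceil$. Gauss quadrature gives a probability measure $\sigma$ on $[-R,R]$ with at most $k_0$ atoms and the same moments as $\rho^\star$ up to order $2k_0-1$. Let $\tilde p=\sigma*\phi$ and $P=\tilde p/\phi$. The Hermite expansion gives
$$
\int\frac{(p-\tilde p)^2}\phi=\sum_{j\ge2k_0}\frac1{j!}\Big(\int\theta^j\,\mathrm d(\rho^\star-\sigma)\Big)^2\le\sum_{j\ge2k_0}\frac{4R^{2j}}{j!}\le\frac{\delta^2}4 .\tag{C.2}
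$$
Combine this with the Gaussian Poincaré inequality and part 3 of Lemma 1. Since $N\ge n$, we get
$$
\Big|\int g\,\mathrm d\nu-\int g\tilde p\Big|\le\delta\,\|g'\|_\phi .\tag{C.3}
$$

Define three radii, each equal to $\infty$ if it does not exist:

- $r_0$ is the smallest radius such that $[-r_0,r_0]$ contains at least $2k_0$ atoms of $\rho$;
- $r_+$ is the smallest non-repelling atom in $(R,\infty)$;
- $-r_-$ is the largest non-repelling atom in $(-\infty,-R)$.

Pass to a subsequence along which each radius is either $o(\sqrt L)$ or larger than $t=\kappa\sqrt L$, for a fixed $\kappa\in(0,1)$. Let $r$ be the maximum of $2\sqrt{k_0}$ and the radii of the first kind. Then $r=o(\sqrt L)$, and each of $r_0,r_+,r_-$ is at most $r$ or larger than $t$.

For any fixed $C$ we will freely use
$$
\int e^{Cr|y|}\phi\lesssim1,\qquad\int_{|y|>3\sqrt L}e^{Cr|y|}\phi\lesssim\delta^2,\qquad e^{Cr|y|}\phi\lesssim\tilde p\ \text{ for }|y|\le3\sqrt L .\tag{C.4}
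$$

#### Step 2: constructing the test function

We choose a measure $\rho^\circ\le\rho$ and a function $E$. Write $f^\circ=\rho^\circ*\phi$, $F^\circ=f^\circ/\phi$ and $u=P/F^\circ$.

*Case 1: $r_0\le r$.* Take $\rho^\circ=\rho$. Apply part 1 of Lemma 4 with $\pi=\rho^\circ$, using $2k_0$ atoms in $[-r,r]$ as the nodes $x_j$.

*Case 2: $r_0>t$.* Delete from $\rho$ all repelling atoms in $[-t,t]$. Their total mass is at most $2k_0\delta$. If $r_+>t$, also delete all atoms in $(t,\infty)$; then no mass remains in $(R,\infty)$. Do the same on the left if $r_->t$. Call the result $\rho^\circ$.

Apply part 2 of Lemma 4 with $\pi=\rho^\circ$. As nodes take the atoms of $\rho^\circ$ in $[-R,R]$, together with $r_+$ if $r_+\le r$ and $-r_-$ if $r_-\le r$. This is exactly the required number of nodes, and it is less than $2k_0$. None of them is repelling.

In both cases the atoms outside $[-r,r]$ contribute at most $e^{-r^2/2}$ to $F(0)$. By (C.1), the retained atoms in $[-r,r]$ contribute at least $F(0)/2$. In particular $\rho^\circ\neq0$, and
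$$
F(y)\ge F^\circ(y)\gtrsim e^{-r|y|}.\tag{C.5}
$$
By Lemma 4 and (B.1),
$$
Eu'\ge0,\qquad\int(E\phi)'\,\frac{\mathrm d\nu}f\ge0 .\tag{C.6}
$$

We now normalize $E$ in a way that does not depend on the spacing of the nodes. It solves $\prod_{i=1}^s(\partial-z_i)E=0$, where $s\le4k_0\le r^2$ and $|z_i|\le r$. Scale it so that $\max_{i<s}|E^{(i)}(0)|/r^i=1$.

The functions $E_l=\prod_{i\le l}(\partial-z_i)E$ satisfy $|E_l(0)|\le(2r)^l$, $E_l'=E_{l+1}+z_{l+1}E_l$ and $E_s=0$. Induction on $j$ gives $|E_l^{(j)}(0)|\le(2r)^l(3r)^j$. At an index $i$ attaining the maximum, Cauchy's estimate gives $\|E\|_r\ge r^{2i}/i!\ge1$. Thus
$$
|E^{(j)}(z)|\le(3r)^je^{3r|z|}\quad(j\ge0,\ z\in\mathbb C),\qquad\|E\|_r\ge1 .\tag{C.7}
$$

#### Step 3: the ratio is nearly constant on $[-r,r]$

Let $q^\circ=1-f^\circ/f$ be the posterior probability of the deleted atoms, and define
$$
\varepsilon=\delta+\int e^{6r|y|}q^\circ\phi .
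$$
By (C.6) and integration by parts,
$$
\int|Eu'|\,\phi=-\int(E\phi)'u\le\int\frac{(E\phi)'}f\,(\mathrm d\nu-\tilde p\,\mathrm dy)-\int(E\phi)'u\,q^\circ .
$$
For the first term, put $g=(E\phi)'/f=(E'-yE)/F$. By (C.5), (C.7) and $|F'/F|\le M$, we have $\|g'\|_\phi\lesssim1$. So (C.3) shows that this term is $\lesssim\delta$. For the second term, $|(E\phi)'u|\lesssim e^{6r|y|}\phi$. Therefore
$$
\int|Eu'|\,\phi\lesssim\varepsilon .\tag{C.8}
$$

**Claim 1.** *If $H_1,H_2$ are entire and $\|H_i\|_{\sqrt L}\le e^{O(L)}$, then*
$$
\|H_1\|_r\|H_2\|_r\lesssim\delta+\int_{-r}^r|H_1H_2| .
$$

*Proof.* Let $\lambda=\log(\sqrt L/r)\to\infty$ and $K=\lceil L/\sqrt\lambda\rceil=o(L)$. On the disc of radius $r$, each $H_i$ differs from its Taylor polynomial of degree $K$ by at most $\exp(O(L)-L\sqrt\lambda)$. This is smaller than every fixed power of $\delta$, so it suffices to treat polynomials of degree at most $K$.

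For $Q=a\prod_i(z-\zeta_i)$, the Mahler measure $\mathcal M(Q)=|a|\prod_i\max\{r,|\zeta_i|\}$ is multiplicative and satisfies $\mathcal M(Q)\le\|Q\|_r\le2^{\deg Q}\mathcal M(Q)$. Hence $\|H_1\|_r\|H_2\|_r\le4^K\|H_1H_2\|_r$.

Next, expanding $Q(rz)$ in Legendre polynomials gives $\|Q\|_r\le C^{1+\deg Q}r^{-1}\int_{-r}^r|Q|$. Apply this to $Q=H_1H_2$. Both losses are $e^{o(L)}$. ∎

On $[-r,r]$, the functions $\phi$, $F$ and $F^\circ$ are all $\gtrsim1$ and $\lesssim1$. Apply Claim 1 to $E$ and the entire function $W=P'F^\circ-P(F^\circ)'$, which equals $u'(F^\circ)^2$ on the real line. By (C.7) and (C.8), $\|W\|_r\lesssim\varepsilon$.

Hence $|u-c|\lesssim\varepsilon$ on $[-r,r]$, where $c=u(0)$ satisfies $1\lesssim c\lesssim1$. Since $P-cF=(u-c)F^\circ-cq^\circ F$, we get $\int_{-r}^r|P-cF|\lesssim\varepsilon$. Claim 1 with $H_1=1$ now gives
$$
\|P-cF\|_r\lesssim\varepsilon .\tag{C.9}
$$

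#### Step 4: extension to the whole line

By (C.9) and Cauchy's estimate, for $0\le i\le r^2$,
$$
\Big|\int(\theta/r)^i\,\mathrm d(\bar\sigma-c\bar\rho)\Big|\lesssim\varepsilon\,i!\,r^{-2i}\le\varepsilon .
$$
Let $j$ be the largest even integer not exceeding $r^2$. Since $(R/r)^j\le\delta$, we obtain $c\int(\theta/r)^j\,\mathrm d\bar\rho\lesssim\varepsilon$. The integrand is nonnegative, so
$$
c\int_{|\theta|>r}|\theta/r|^i\,\mathrm d\bar\rho\lesssim\varepsilon\quad(i\le j),\qquad c\int_{|\theta|\le r}|\theta/r|^i\,\mathrm d\bar\rho\lesssim\varepsilon\quad(i\ge j).\tag{C.10}
$$
It follows that the $i$th moment of $\bar\sigma-c\bar\rho|_{[-r,r]}$ has absolute value $\lesssim\varepsilon r^i$, uniformly over all $i\ge0$. Define
$$
F_{\rm in}(y)=\int_{|\theta|\le r}e^{\theta y}\,\mathrm d\bar\rho,\qquad H=cF_{\rm in}-P .
$$
Summing the Taylor series of $H$ gives
$$
|H(y)|+|H'(y)|\lesssim\varepsilon e^{r|y|}\qquad(y\in\mathbb R).\tag{C.11}
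$$

#### Step 5: using the stationarity of the distant atoms

Let $q_\pm(y)=\mathbb P_y(\pm\theta>r)$. The function $q_+$ is nondecreasing and $q_-$ is nonincreasing. Define $\tau>0$ by
$$
\tau^2=\delta^2+\int(q_+^2+q_-^2)\,\tilde p .
$$
We show that $\tau\lesssim\varepsilon$.

Let $f_+=q_+f$ and $g=f_+'/f=\mathbb E_y[(\theta-y)\mathbf 1\{\theta>r\}]$. Stationarity gives
$$
\int g\,\mathrm d\nu=-\sum_{x>r}\rho(\{x\})D'(x)=0 .
$$
Differentiating the posterior expectation gives $|g'|\le(1+2M(M+|y|))\,q_+$. By (C.4), $\|g'\|_\phi\lesssim\tau$. So (C.3) and integration by parts yield
$$
\int q_+\Big(\frac{F'}F-\frac{P'}P\Big)\tilde p=\int g\tilde p\lesssim\delta\tau .\tag{C.12}
$$

Write $\psi=P'/P$, which takes values in $[-R,R]$. Since $F'/F=\mathbb E_y\theta$, splitting the posterior into three parts gives
$$
\frac{F'}F-\psi=\frac{H'-\psi H}{cF}+\mathbb E_y[(\theta-\psi)\mathbf 1\{\theta>r\}]+\mathbb E_y[(\theta-\psi)\mathbf 1\{\theta<-r\}].
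$$
The first term has absolute value $\lesssim\varepsilon e^{2r|y|}$, by (C.5) and (C.11). The second is at least $q_+$. The third is at least $-(M+R)q_-$.

By (C.10) with $i=0$, we have $q_\pm(0)\lesssim\varepsilon$. Monotonicity then gives $q_+q_-\lesssim\varepsilon(q_++q_-)$ on all of $\mathbb R$. Insert these bounds in (C.12) and apply Cauchy–Schwarz:
$$
\int q_+^2\,\tilde p\lesssim\delta\tau+\varepsilon\int e^{2r|y|}(q_++q_-)\,\tilde p\lesssim\varepsilon\tau .
$$
The same holds for $q_-$. Since $\delta\le\min\{\varepsilon,\tau\}$, we conclude that
$$
\tau\lesssim\varepsilon .\tag{C.13}
$$
Monotonicity also gives $q_+(y)^2\int_y^\infty\tilde p\le\tau^2$, and likewise for $q_-$. Thus
$$
q_+(y)+q_-(-y)\lesssim\tau e^{y^2/4}\qquad(0\le y\le2\sqrt L).\tag{C.14}
$$

#### Step 6: absorbing the deleted atoms

We now bound $\varepsilon$. The deleted atoms in $[-t,t]$ have total mass at most $2k_0\delta$. By (C.5), their contribution to $\varepsilon$ is
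$$
\lesssim\delta\sup_{|\theta|\le t}\int e^{7r|y|}\phi(y-\theta)\,\mathrm dy\lesssim\delta .
$$

For the atoms beyond $t$, let $q(y)=\mathbb P_y(\theta>t)\le q_+(y)$ and $h=t/4$. Since $qF=\int_{\theta>t}e^{\theta y}\,\mathrm d\bar\rho$, we have $q(h)F(h)\le e^{-ht}q(2h)F(2h)$. By (C.5), (C.14) and $F(2h)\le e^{2h^2}$,
$$
q(h)\lesssim e^{-4h^2}\cdot\tau e^{h^2}\cdot e^{2h^2}=\tau e^{-h^2}.
$$
Use the monotonicity of $q$ on $(-\infty,h]$, and Cauchy–Schwarz with (C.4) on $(h,\infty)$. This gives
$$
\int e^{6r|y|}q\,\phi\lesssim\tau e^{-h^2}+\tau e^{-h^2/4}\lesssim\tau\,\delta^{\kappa^2/64}.
$$
The atoms below $-t$ are treated in the same way. Together with (C.13), we get $\varepsilon\lesssim\delta+\delta^{\kappa^2/64}\varepsilon$. Because $\kappa$ is fixed, the last term can be absorbed on the left. Hence
$$
\varepsilon\lesssim\delta,\qquad\tau\lesssim\delta .\tag{C.15}
$$

#### Step 7: conclusion

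We have $\int(p-cf)^2/f=\chi^2(p\|f)+(1-c)^2$, and
$$
p-cf=(p-\tilde p)-H\phi-c(q_++q_-)f .
$$
By (C.2), (C.4), (C.5) and $|p-\tilde p|\le e^{R|y|}\phi$, we have $\int(p-\tilde p)^2/f\lesssim\delta^2$. By (C.5), (C.11) and (C.15), $\int(H\phi)^2/f\lesssim\delta^2$. Therefore
$$
\chi^2(p\|f)\lesssim\delta^2+\int(q_++q_-)^2f .
$$

Let $b=(2-\alpha/2)\sqrt L$. By (C.14), (C.15) and monotonicity, $q_++q_-\le\frac12$ on $[-b,b]$. On this interval $f\le2F_{\rm in}\phi\le2e^{r|y|}\phi\lesssim\tilde p$. So the interval contributes $\lesssim\tau^2\lesssim\delta^2$ to the last integral.

For the tails, every $\theta\le M$ satisfies
$$
\int_b^\infty\phi(y-\theta)\,\mathrm dy\le\sqrt{2\pi}\,e^{(M-b)_+^2/2}\phi(b-\theta).
$$
Integrate against $\rho$, and use (C.1) and $f(b)\lesssim e^{-b^2/2}$:
$$
\int_b^\infty f\lesssim\exp\Big(\frac{\alpha^2L}8-\frac{(2-\alpha/2)^2L}2\Big)=\delta^{2-\alpha}.
$$
The left tail is identical. We conclude that $\chi^2(p\|f)\le n^{-1+\alpha/2+o(1)}$, which contradicts the choice of the sequence. ∎

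### C.2 Proof of Corollary 1

Choose coordinates in which the segment is $[-R,R]\times\{0\}^{d-1}$. Fix $l\ge2$ and let $v(y)=\mathbb E_y\theta_l$, so that $\partial_lv$ is the posterior variance of $\theta_l$. Under $p$, the coordinate $y_l$ is standard Gaussian and independent of the others. At a critical point, Stein's identity, used as in Xu et al. (2024), gives
$$
0=\int x_l\,\partial_lD\,\mathrm d\rho_\mu=\int(y_lv-v^2-\partial_lv)\,p=-\int v^2p .
$$
So the posterior mean and variance of $\theta_l$ vanish, and all particles lie on the first axis. For such configurations the loss is the univariate loss plus a constant, and the divergence is the univariate one. Theorem 1 applies. ∎

## Appendix D. Convergence theory (Proof of Theorems 2 and 3)

### D.1 Proof of Theorem 2

We use two facts about a real analytic function $h$ on $\mathbb R^m$ (Absil et al., 2005). First, every bounded trajectory of its gradient flow converges. Second, a bounded sequence $(x_t)$ converges if there is $a>0$ such that, for all $t$,
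$$
h(x_t)-h(x_{t+1})\ge a\,\|\nabla h(x_t)\|\,\|x_{t+1}-x_t\|,
$$
and if $h(x_{t+1})=h(x_t)$ implies $x_{t+1}=x_t$. For finite $N$, the function $h=m\,\ell_{N,m}$ is real analytic.

**Part 1: convergence.** Put $K=e^{|J|^2/2}$. For $\mu\in J^m$ we have $f(X_i)\ge\phi(0)/K$. Hence $K^{-1}\le D\le K$ and $|D''|\le K$ on $J$, and $\|\nabla^2h\|\le K+K^2\le2K^2$.

The point $x+D'(x)/D(x)$ is a weighted mean of the data. Consequently $J^m$ is invariant under EM and under the flow. It is also invariant under gradient descent, because $\eta D\le1$.

For gradient descent, the Hessian bound gives $h(\mu^t)-h(\mu^{t+1})\ge\frac\eta2\|\nabla h(\mu^t)\|^2$. For EM, the usual minorization inequality gives
$$
h(\mu^t)-h(\mu^{t+1})\ge\frac12\sum_jD_t(\mu_j^t)(\mu_j^{t+1}-\mu_j^t)^2,
$$
while $\partial_jh(\mu^t)=-D_t(\mu_j^t)(\mu_j^{t+1}-\mu_j^t)$. So all three methods converge, and each limit is a critical point.

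**Part 2: stability of the limit.** Each step moves all particles by a common map $T_t$. For gradient descent, $T_t'=1+\eta D_t''\ge\frac12$. For EM, $T_t'=1+(\log D_t)''$ is a weighted variance of the data, and so is positive. Thus particles that start apart remain apart. For the flow this follows from uniqueness for ordinary differential equations.

Suppose that two such particles converge to a repelling atom $x$ of the limit. Near $x$ and for large $t$ we have $T_t'>1$, or $D_t''>0$ in the case of the flow. Their distance therefore eventually increases, so it cannot tend to zero.

Hence all the particles at a repelling atom had the same initial position. The mass of that atom is at most $n^{-1/2}\log n$, and the limit is stable.

**Part 3: initialization.** Distinct particles have mass $1/m\le n^{-1/2}$. For resampling, let $s=\lceil mn^{-1/2}\log n\rceil\ge4$. The probability that some observation is drawn at least $s$ times is at most
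$$
N\binom msN^{-s}\le N\Big(\frac{e\sqrt n}{N\log n}\Big)^s\le N^{1-s/2}\le\frac1n .
$$
The last assertion of the theorem now follows from Theorem 1. ∎

### D.2 Proof of Theorem 3

Let $\rho$ be the limit, $D=D_\rho$ and $u=p/f$. Tightness gives a bound $p/(\rho_t*\phi)\le Ke^{K|y|}$ for some $K$ and all large $t$. By dominated convergence, $D_{\rho_t}\to D$ in $C^2$ on compact sets.

**Part 1: the limit is stationary.** For $\varphi\in C_c^\infty(\mathbb R)$, the function $t\mapsto\int\varphi\,\mathrm d\rho_t$ is bounded and its derivative tends to $\int\varphi'D'\,\mathrm d\rho$. This integral must vanish. So $D'\rho$ is a constant multiple of Lebesgue measure.

If the constant were nonzero, $D$ would be monotone. Since $D>0$, its derivative would be integrable on a half-line. Then $1/|D'|$ would not be integrable there, and $\rho$ would have infinite mass. Hence $D'=0$ on the support of $\rho$.

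**Part 2: a wrong limit has a repelling atom.** Suppose that $\rho\ne\rho^\star$. Then $u'\not\equiv0$, so $D'=\phi*u'$ is a nonzero analytic function and the support of $\rho$ is locally finite.

Apply part 2 of Lemma 4 with $\sigma=\rho^\star$ and $\pi=\rho$, taking atoms of $\rho$ as nodes. By (B.1) and integration by parts,
$$
\sum_jB_je^{x_j^2/2}D''(x_j)=\int Eu'\phi>0 .
$$
So some atom $x$ has $D''(x)>0$.

**Part 3: such an atom cannot form.** Choose a small closed interval $I$ centered at $x$. For all large $t$, $D''_{\rho_t}$ is bounded below on $I$ by a positive constant, and the velocity $D'_{\rho_t}$ points outward at both endpoints. From then on no trajectory enters $I$, and at most one stays in $I$ forever.

The maps $Z_t$ are injective and $\rho_0$ has no atoms, so $\rho_t(I)\to0$. This contradicts $\liminf_t\rho_t(I)\ge\rho(\{x\})>0$. ∎
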